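\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf Sparse-penalized deep neural networks are minimax optimal, up to logarithms, for every non-affine Lipschitz activation}
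\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Oracle inequalities for sparse-penalized deep neural networks hold for any Lipschitz activation function, but optimal rates are known only under further conditions, such as piecewise linearity or smoothness on an interval.
We prove that the only condition needed is that the activation is not affine.
Every non-affine Lipschitz activation reproduces all ReLU networks at a polylogarithmic cost in size, with weights bounded by a constant.
With any such activation and logarithmic depth, the sparse-penalized estimator adaptively attains the minimax regression rate on composition H\"older classes, up to a logarithmic factor.
This holds for independent data and for $\psi$-weakly dependent processes with subexponential coefficients. Fast rates for binary classification follow as well.
The Lipschitz condition is sharp on the H\"older scale: with monotone $\alpha$-H\"older activations, the worst-case number of neurons needed to approximate a linear function within $\eps$ is $\eps^{-(1-\alpha)}$, up to a logarithmic factor.

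\section{Introduction}
Which activation functions make deep neural networks (DNNs) statistically optimal? The qualitative question has a complete answer: by \cite{LLPS}, shallow networks with a continuous activation are dense in the continuous functions exactly when the activation is not a polynomial.
Optimal rates, in contrast, have been obtained for one family of activations at a time. See \cite{SH,Suz} for the ReLU, \cite{BK,LWWZ} for smooth activations, and \cite{OK19,OK22} for piecewise linear and locally quadratic ones.

\medskip

Let $Z_t=(X_t,Y_t)$, $t=1,\dots,n$, be observations of a stationary process with inputs in $\cX=[0,1]^d$, and let $\ell$ be a loss function. The sparse-penalized DNN (SPDNN) estimator is
\begin{equation}\label{est}
\widehat h_n\in\argmin_{h\in\cH_\sigma(L_n,N_n,B_n,F)}\Big[\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i)+J_n(h)\Big],\qquad
J_n(h)=\lambda_n\sum_j\Big(\frac{|\theta_j(h)|}{\tau_n}\wedge1\Big).
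\end{equation}
Here $\cH_\sigma(L_n,N_n,B_n,F)$ is a class of networks with activation $\sigma$ (Section \ref{sec:dnn}), $\theta(h)$ is the parameter vector of $h$, and $J_n$ is the clipped $L_1$ penalty of \cite{Zh10}.
Ohn and Kim \cite{OK22} studied this estimator for independent data, and Kengne and Wade \cite{KW} under $\psi$-weak dependence.
In both papers the oracle inequalities ask only that $\sigma$ be Lipschitz. The rates, however, rest on a separate hypothesis \cite[Theorem 4.2]{KW}: the target must be approximable within $\eps$ by networks of depth $O(\log n)$, with polynomially bounded weights and about $\eps^{-\kappa}$ nonzero parameters.

\medskip

This hypothesis has been verified when $\sigma$ is piecewise linear, and when it is locally quadratic, that is, $C^3$ with nonzero curvature on some interval \cite{OK19,OK22}. Later work on dependent data keeps this restriction \cite{KW24}.
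Zhang, Lu and Zhao \cite{ZLZ} simulate ReLU networks with activations that have a kink, a ReLU-like behavior at infinity, or an S-shape and a point of nonzero curvature. Their theorem gives no bound on the weights.
An earlier comparison of activations by size and depth is \cite{DS}.
For much more general activations, one has density theorems \cite{LLPS,KL} and rates that depend on the regularity of $\sigma$ \cite{MM,KP}.
To our knowledge, it was not known whether an arbitrary non-affine Lipschitz activation can approximate even the map $x\mapsto x$ within $\eps$, using $\eps^{-o(1)}$ weights of polynomial size.
The difficulty is that a signal must pass through $\sigma$ in every layer, and no Taylor expansion is available to control the distortion.

\medskip

This paper settles the question for all Lipschitz activations. The results are the following.
\begin{itemize}
\item[(i)] \textbf{Every non-affine Lipschitz activation is as expressive as the ReLU.} It simulates any ReLU network at a polylogarithmic cost (Theorem \ref{thm:relu}). It approximates composition H\"older functions with depth $O(\log(1/\eps))$ and sparsity $O(\eps^{-\kappa})$, where $\kappa$ is the optimal exponent (Theorem \ref{thm:comp}). In both cases the weights are bounded by a constant.
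\item[(ii)] \textbf{A necessary and sufficient condition for optimality.} For Lipschitz $\sigma$, the SPDNN regression estimator is adaptively minimax up to a logarithmic factor if and only if $\sigma$ is not affine (Theorem \ref{thm:rate}). It also competes with the best sparse ReLU network, whatever the target (Theorem \ref{thm:transfer}), and has fast rates in classification (Theorem \ref{thm:class}).
\item[(iii)] \textbf{Sharpness of the Lipschitz condition.} For each $\alpha<1$, statement (i) fails for some bounded monotone $\alpha$-H\"older activation. We find the exact exponent of the worst-case number of neurons that such activations need for a linear target (Theorem \ref{thm:holder}).
\end{itemize}

Our construction does not correct the distortion caused by $\sigma$. It sends the input and a known trial value through identical copies of an expanding map. Both are distorted in the same way, so their order can still be read, and a search recovers the true binary digits of the input.
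The rest of the computation is Boolean. An exact cancellation in the last layer handles the inputs at which a digit is about to change.

\medskip

Our oracle inequalities are tools for these results, and they use a stronger dependence condition than \cite{KW}: the coefficients must decay subexponentially, not just polynomially. We have not optimized the logarithmic factors, and we do not address the computation of \eqref{est}.

\medskip

Section \ref{sec:ass} states the assumptions. Section \ref{sec:dnn} introduces the networks and gives the approximation theorems. Sections \ref{sec:reg} and \ref{sec:class} treat regression and classification. All proofs are in Section \ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:ass}
For a vector $x$, we write $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm and $\|x\|_0$ for the number of nonzero entries. For a function on $\cX$, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|_{2,P_{X_0}}$ is the norm of $L_2(P_{X_0})$.
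The relation $a_n\lesssim b_n$ means $a_n\le Cb_n$ for a constant $C$, and $a_n\asymp b_n$ means $a_n\lesssim b_n\lesssim a_n$. The value of $C$ may change from line to line.
In the next definition, due to \cite{DL}, Lipschitz constants refer to the $\ell_1$ norm.

\begin{Def}
A process $(Z_t)_{t\in\Z}$ is $\psi$-weakly dependent with coefficients $\epsilon(r)$ if
\[|\cov(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v}))|\le\psi(\lip(g_1),\lip(g_2),u,v)\,\epsilon(r)\]
whenever $s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v$ and $g_1,g_2$ are $1$-Lipschitz and bounded by $1$.
\end{Def}

We use the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] The function $\sigma:\R\to\R$ is $C_\sigma$-Lipschitz and is not affine.
\item[\textbf{(A1$_\alpha$)}] For a given $\alpha\in(0,1]$, $\sigma$ is $\alpha$-H\"older on bounded intervals and is not a polynomial. We then set $\mu=1-\alpha$ if $\sigma$ is monotone, and $\mu=2(1-\alpha)$ otherwise.
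\item[\textbf{(A2)}] The process $(Z_t)$ is stationary and $\psi$-weakly dependent, with $\psi(a,b,u,v)\le3uv$ for $a,b\le1$, and $\epsilon(r)\le c_1\exp(-c_2r^\gamma)$ for some $c_1,c_2,\gamma>0$.
\end{itemize}
A Lipschitz polynomial is affine, so (A1) implies (A1$_1$), with $\mu=0$. The primitive of a bounded, continuous, nowhere differentiable function satisfies (A1), and is neither piecewise linear nor locally quadratic.
The bound on $\psi$ in (A2) covers $\theta$-, $\eta$-, $\kappa$- and $\lambda$-weak dependence. For independent data, all statements below hold with $1/\gamma=0$.

\section{Deep Neural Networks}\label{sec:dnn}
A DNN of depth $L\ge1$ with activation $\sigma$ is a map
\[h=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1,\]
where $A_j:\R^{p_{j-1}}\to\R^{p_j}$ is affine, $p_0=d$, $p_{L+1}=1$, and $\sigma$ acts on each coordinate. It has width $\max_{1\le j\le L}p_j$ and $p_1+\dots+p_L$ neurons. The vector $\theta(h)$ lists all coefficients of the $A_j$, and we regard it as part of the network.
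The class $\cH_\sigma(L,N,B,F)$ consists of the DNNs of depth at most $L$ and width at most $N$ such that $|\theta(h)|_\infty\le B$ and $\|h\|_\infty\le F$. Adding the constraint $\|\theta(h)\|_0\le S$ gives the class $\cH_\sigma(L,N,B,F,S)$.

\medskip

The first theorem compares $\sigma$ with $\relu(x)=\max(x,0)$.

\begin{thm}\label{thm:relu}
Assume (A1) and let $F\ge1$. There is a constant $C=C(\sigma,d,F)$ with the following property. Let $L,N,B\ge1$, $S\ge0$ and $\eps\in(0,1/2]$, and set
\[k=(L+1)\log\big(2(N+d)B\big)+\log(1/\eps),\qquad S'=C(Sk^2+k^5).\]
For every $f\in\cH_{\relu}(L,N,B,F,S)$, there is $h\in\cH_\sigma(Ck^2,S',C,F,S')$ such that $\|h-f\|_\infty\le\eps$.
\end{thm}

For the usual smoothness classes, the depth can be kept logarithmic. Given $\beta>0$, let $j$ be the largest integer strictly below $\beta$. A function on a cube is called $(\beta,A)$-smooth if its partial derivatives of order at most $j$ are bounded by $A$, and those of order $j$ are $(\beta-j)$-H\"older with constant $A$.
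Following \cite{SH}, let $\cG=\cG(q,\mathbf d,\mathbf t,\boldsymbol\beta,A)$, with $A\ge1$, be the set of compositions
\[f=g_q\circ\dots\circ g_0,\qquad g_i:U_i^{d_i}\to U_{i+1}^{d_{i+1}}.\]
Here $d_0=d$, $d_{q+1}=1$, $U_0=[0,1]$, the $U_i$ are closed subintervals of $[-A,A]$, and each component of $g_i$ is a $(\beta_i,A)$-smooth function of at most $t_i$ coordinates. Set
\[\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1),\qquad\kappa=\max_{0\le i\le q}\frac{t_i}{\beta_i^*},\qquad\underline\beta=\prod_{l=0}^q(\beta_l\wedge1).\]
A H\"older ball of smoothness $s$ corresponds to $q=0$ and $\kappa=d/s$.

\begin{thm}\label{thm:comp}
Assume (A1) or, more generally, (A1$_\alpha$) with $2\mu<\kappa\underline\beta$. There is a constant $C$, depending only on $\sigma$ and $\cG$, such that for every $f\in\cG$ and $\eps\in(0,1/2]$, some network
\[h\in\cH_\sigma\big(C\log(1/\eps),\,C\eps^{-\kappa},\,C,\,A,\,C\eps^{-\kappa}\big)\]
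satisfies $\|h-f\|_\infty\le\eps$.
\end{thm}

Below Lipschitz regularity, a polynomial cost cannot be avoided in general.

\begin{thm}\label{thm:holder}
Let $\alpha\in(0,1)$ and $f(x)=x_1$.
\begin{itemize}
\item[(a)] If $\sigma$ is monotone and satisfies (A1$_\alpha$), then for each $\eps\in(0,1/2]$ there is a DNN $h$ with $\|h-f\|_\infty\le\eps$, $|\theta(h)|_\infty\le C$ and at most $C\eps^{-(1-\alpha)}\log^4(1/\eps)$ neurons.
\item[(b)] There are a bounded nondecreasing activation $\sigma_\alpha$ satisfying (A1$_\alpha$) and a constant $c>0$ with the following property. If a DNN $h$ with activation $\sigma_\alpha$ has at most $m\ge1$ nonconstant neurons in its first layer, then, whatever its depth and weights,
\[\Big(\int_\cX(h-f)^2dx\Big)^{1/2}\ge c\,m^{-1/(1-\alpha)}.\]
\end{itemize}
\end{thm}

\begin{rmrk}
On a H\"older ball of smoothness $s\ge1$, Theorem \ref{thm:comp} covers every monotone activation satisfying (A1$_\alpha$) when $s<d/(2(1-\alpha))$. By Theorem \ref{thm:holder}(b), its conclusion fails for $\sigma_\alpha$, even in $L_2$, when $s>d/(1-\alpha)$.
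If $\sigma$ satisfies (A1$_\alpha$) for all $\alpha<1$, as Takagi's nowhere differentiable function does, then Theorem \ref{thm:comp} holds on every class $\cG$.
For comparison, the networks of \cite[Theorem 4.1]{OK19} have sparsity $O(\eps^{-d/s}\log(1/\eps))$ and weights $O(\eps^{-4(d/s+1)})$.
\end{rmrk}

\section{Nonparametric regression}\label{sec:reg}
Let $\ell$ be the square loss, and suppose that
\begin{equation}\label{model}
Y_t=h^*(X_t)+\xi_t,\qquad\|h^*\|_\infty\le H^*,\qquad\E e^{s\xi_0}\le e^{s^2\rho^2/2}\quad(s\in\R),
\end{equation}
where $\xi_0$ is independent of $X_0$. From now on, $L_n\ge1$ and $N_n\ge n\vee d$ are integers, $B_n,F\ge1$, and $N_n,B_n$ grow at most polynomially in $n$. Write $\cH_n=\cH_\sigma(L_n,N_n,B_n,F)$, and define
\begin{equation}\label{tuning}
Q_n=(1+C_\sigma+|\sigma(0)|)(N_n+1)B_n,\quad\omega_n=\frac1{\lceil n^2(L_n+2)Q_n^{L_n+1}\rceil},\quad\Lambda_n=\log\frac1{\omega_n},\quad v_n=\frac{\Lambda_n^{1+1/\gamma}}n.
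\end{equation}
Note that $\Lambda_n\asymp L_n\log n$. We always take $0<\tau_n\le\omega_n$, and $\widehat h_n$ is any measurable minimizer in \eqref{est}.

\begin{thm}\label{thm:oracle}
Assume (A1), (A2) and \eqref{model}. There are constants $C_0,C$, depending only on $d,F,H^*,\rho,c_1,c_2,\gamma$, such that for $\lambda_n\ge C_0v_n$,
\[\E\|\widehat h_n-h^*\|_{2,P_{X_0}}^2\le2\inf_{h\in\cH_n}\big\{\|h-h^*\|_{2,P_{X_0}}^2+J_n(h)\big\}+C\lambda_n.\]
\end{thm}

The next theorem is the main statistical result. Its tuning parameters $\lambda_n$ and $\tau_n$ do not involve $\kappa$.

\begin{thm}\label{thm:rate}
Let $\sigma$ be Lipschitz, and assume (A2) and \eqref{model}.
\begin{itemize}
\item[(a)] Suppose that $\sigma$ is not affine. There is $C_1=C_1(\sigma,\cG)$ such that, if $C_1\log n\le L_n\lesssim\log n$, $B_n\ge C_1$, $F\ge A$ and $C_0v_n\le\lambda_n\lesssim v_n$, then
\[\sup_{h^*\in\cG}\E\|\widehat h_n-h^*\|_{2,P_{X_0}}^2\lesssim\Big(\frac{(\log n)^{2+2/\gamma}}n\Big)^{2/(2+\kappa)},\]
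uniformly over the processes satisfying (A2) and \eqref{model} with given constants.
\item[(b)] Suppose that $\sigma$ is affine. If $X_0$ has a positive density and $h^*$ is continuous and not affine, then the risk is bounded away from zero for every choice of the tuning parameters.
\end{itemize}
\end{thm}

\begin{rmrk}
The rate in (a) is optimal up to the logarithm. Indeed, by \cite[Theorem 3]{SH}, the minimax risk over $\cG$ is at least $cn^{-2/(2+\kappa)}$ for independent data with standard Gaussian errors and uniform design, provided that $A$ is large enough and $t_j\le\min(d_0,\dots,d_{j-1})$ for all $j$.
For locally quadratic activations, the result of \cite[Section 3.1]{OK22} on $\cG$ needs $B_n$ to grow like a power of $n$ that depends on a lower bound for the smoothness. The authors suggest that this restriction is technical. Part (a) confirms it, since any $B_n\to\infty$ of at most polynomial growth serves all classes.
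\end{rmrk}

With polylogarithmic depth, the estimator can be compared directly with ReLU networks, without any structural assumption on $h^*$.

\begin{thm}\label{thm:transfer}
Assume (A1), (A2) and \eqref{model}. Let $\cH'_n=\cH_{\relu}(L'_n,N'_n,B'_n,F)$, where $1\le L_n'\lesssim\log n$ and $N'_n,B'_n\ge1$ grow at most polynomially. There is a constant $C_1$ such that, if $C_1\log^4n\le L_n\lesssim\log^4n$, $B_n\ge C_1$ and $C_0v_n\le\lambda_n\lesssim v_n$, then
\[\E\|\widehat h_n-h^*\|_{2,P_{X_0}}^2\le\inf_{f\in\cH'_n}\Big\{2\|f-h^*\|_{2,P_{X_0}}^2+C(\log n)^{15+5/\gamma}\,\frac{\|\theta(f)\|_0+1}n\Big\}.\]
\end{thm}

Any rate derived from sparse approximation by such ReLU networks, for instance on Besov classes \cite{Suz}, therefore holds up to logarithms for all activations satisfying (A1).

\section{Binary time series classification}\label{sec:class}
Now let $Y_t\in\{-1,1\}$ and $\eta(x)=P(Y_0=1\mid X_0=x)$. We use the hinge loss $\ell(a,y)=(1-ay)_+$. Its risk is minimized by the function $h^*$ equal to $1$ where $\eta\ge1/2$ and to $-1$ elsewhere. The excess risk
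\[\cE(h)=\E\ell(h(X_0),Y_0)-\E\ell(h^*(X_0),Y_0)\]
dominates the excess misclassification probability of $\mathrm{sign}(h)$, see \cite{Zh04}. We assume the margin condition
\begin{equation}\label{margin}
P(|2\eta(X_0)-1|\le w)\le c_3w^\nu\quad\text{for all }w>0,
\end{equation}
for some $\nu\ge0$. It always holds with $\nu=0$ and $c_3=1$.

\begin{thm}\label{thm:class}
Assume (A1), (A2) and \eqref{margin}.
\begin{itemize}
\item[(a)] There are constants $C_0,C$, depending only on $d,F,c_1,c_2,c_3,\gamma,\nu$, such that for $\lambda_n\ge C_0v_n$,
\[\E\,\cE(\widehat h_n)\le2\inf_{h\in\cH_n}\{\cE(h)+J_n(h)\}+C\lambda_n+C(v_n/\lambda_n)^{\nu+1}.\]
\item[(b)] There is $C_1=C_1(\sigma,\cG,\nu)$ such that, if $C_1\log n\le L_n\lesssim\log n$, $B_n\ge C_1$ and $\lambda_n\asymp v_n^{(\nu+1+\kappa)/(\nu+2+\kappa)}$, then
\[\sup_{\eta\in\cG}\E\,\cE(\widehat h_n)\lesssim\Big(\frac{(\log n)^{2+2/\gamma}}n\Big)^{(\nu+1)/(\nu+2+\kappa)}.\]
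\end{itemize}
\end{thm}

For $\eta$ of H\"older smoothness $s$, the exponent is $s(\nu+1)/(s(\nu+2)+d)$, that of \cite[Section 4]{AT}. In \cite{OK19} it is reached for independent data, with the ReLU imposed in the last hidden layer. Here the same activation is used in every layer. Unlike in regression, $\lambda_n$ depends on the class.

\section{Proofs of the main results}\label{sec:proofs}
Subsections \ref{ss:units}--\ref{ss:circ} show how to turn a Boolean circuit into a DNN. There we assume (A1$_\alpha$), and constants depend only on $\sigma$, $\alpha$ and $d$.
Computing with binary digits inside a network is a classical idea for specific activations \cite{DS,SS,BMM}; see also \cite{Kra} for complexity-theoretic approximation rates. The steps that make it work for a general activation are Lemmas \ref{lem:unit} and \ref{lem:compare} and the last layer in Proposition \ref{prop:circ}.

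\subsection{Units and Boolean gates}\label{ss:units}
A \emph{unit} of size $m$ on $\R^p$ is a function $u(x)=\sum_{i=1}^mc_i\sigma(w_i\cdot x+b_i)$. Let $\Omega_p=[-5,5]^p$. The first lemma combines the mollification argument of \cite{LLPS} with random sampling as in \cite{Bar}. Its purpose is to control the increments of the error down to the scale $\delta$.

\begin{lem}\label{lem:unit}
Let $f\in C^\infty(\R^p)$ and $\zeta\in(0,1)$. There is a constant $K$ such that, for every $\delta\in(0,1/2]$, some unit $u$ of size at most $K\delta^{-\mu}\log(1/\delta)$, with coefficients bounded by $K$, has an error $e=u-f$ satisfying
\begin{equation}\label{incr}
|e(x)|\le\zeta,\qquad|e(x)-e(y)|\le\zeta(|x-y|+\delta)\qquad(x,y\in\Omega_p).
\end{equation}
\end{lem}

\begin{proof}
Let $V$ be the linear span of the functions $x\mapsto\int\sigma(w\cdot x+b)\varphi(b)\,db$, with $w\in\R^p$ and $\varphi\in C_c^\infty(\R)$. Fix $j\ge0$. Since $\sigma$ is not a polynomial, its $j$th distributional derivative is nonzero. Hence, for some $\varphi$, the smooth function $g(s)=\int\sigma(s+b)\varphi(b)\,db$ has $g^{(j)}(0)\ne0$. As $t\to0$,
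\[t^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji g(it\,w\cdot x)\longrightarrow g^{(j)}(0)(w\cdot x)^j\quad\text{in }C^1(\Omega_p).\]
Powers of linear forms span the polynomials, which approximate $f$ in $C^1(\Omega_p)$. So there is
\[f_1(x)=\sum_l\int\sigma(w_l\cdot x+b)\varphi_l(b)\,db\in V\]
with $|f_1-f|\le\zeta/2$ and $|\nabla(f_1-f)|\le\zeta/2$ on $\Omega_p$. We may assume that the $\varphi_l$ are not all zero.

Draw $l$ with probability proportional to $\|\varphi_l\|_1$, and then $b$ with density proportional to $|\varphi_l|$. Put $w=w_l$ and $c=\mathrm{sign}(\varphi_l(b))\sum_{l'}\|\varphi_{l'}\|_1$. The random function $W(x)=c\,\sigma(w\cdot x+b)$ has mean $f_1$. On $\Omega_p$ it is bounded by a constant $K_1$ and is $\alpha$-H\"older with constant $K_1$.
Fix $x,y\in\Omega_p$ and let $D=|x-y|+\delta$. Then $|W(x)-W(y)|\le K_1\delta^{\alpha-1}D$. If $\sigma$ is monotone, the sign of $\sigma(w\cdot x+b)-\sigma(w\cdot y+b)$ does not depend on $b$, and integrating over a bounded interval gives $\E|W(x)-W(y)|\le C|x-y|$. In all cases, therefore,
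\[|W(x)-W(y)|\le C\delta^{-\mu}D,\qquad\E|W(x)-W(y)|^2\le C\delta^{-\mu}D^2.\]
Let $u$ be the average of $m$ independent copies of $W$, and let $e_1=u-f_1$. By Bernstein's inequality, each of the events
\[|e_1(x)|>\zeta/8,\qquad|e_1(x)-e_1(y)|>\zeta D/8\]
has probability at most $2\exp(-c'm\delta^\mu)$, with $c'>0$ independent of $x,y,\delta$.

Take a net of $\Omega_p$ of radius $\varrho=\min\{\delta/2,(\zeta\delta/(16K_1))^{1/\alpha}\}$, with $O(\delta^{-p/\alpha})$ points. If $m$ is a large multiple of $\delta^{-\mu}\log(1/\delta)$, there is a realization for which none of these events occurs on the net. Moving a point by at most $\varrho$ changes $e_1$ by at most $2K_1\varrho^\alpha\le\zeta\delta/8$. Hence, on all of $\Omega_p$, we have $|e_1|\le\zeta/2$ and
\[|e_1(x)-e_1(y)|\le\zeta\delta/4+\zeta(|x-y|+2\delta)/8\le\zeta(|x-y|+\delta)/2.\]
Adding $f_1-f$ gives \eqref{incr}.
\end{proof}

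Fix $\zeta=10^{-3}4^{-d}$. Given a precision $k\in\N$, set $\delta=2^{-k-6}$. A \emph{fine} unit for $f$ is one given by Lemma \ref{lem:unit} with this $\delta$; its size is $O(k2^{\mu k})$. A \emph{coarse} unit is one obtained with $1/2$ in place of $\delta$; its size is $O(1)$. Only finitely many functions $f$ will be used, and they do not depend on $k$.

\medskip

An \emph{assembly} is a collection of units arranged in layers. Each argument of a unit is an affine function of the outputs of the preceding layer, or of the input for the first layer. The outputs of the assembly are affine functions of its last layer. All these affine functions have bounded coefficients and constant terms. A \emph{link} is an occurrence of an output or an input with a nonzero coefficient.

Each neuron belongs to one unit, and each unit has a bounded number of arguments. Merging consecutive affine maps therefore turns an assembly into a DNN with the same number of layers and with bounded parameters. A link costs $O(1)$ nonzero weights if it joins two coarse units, and $O(k^22^{2\mu k})$ in any case.

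\medskip

A \emph{circuit} consists of layers of gates. Each gate applies a map $\{0,1\}^2\to\{0,1\}$ to two bits of the preceding layer. Copies and constants count as gates. The size is the number of gates and the depth is the number of layers.

Call a number $s\in[-\zeta,1+\zeta]$ a \emph{signal}. It \emph{carries} the bit $b\in\{0,1\}$ if $|s-b|\le\zeta$. A signal need not carry any bit.

\begin{lem}\label{lem:bits}
\begin{itemize}
\item[(a)] For each gate $g$, there is a coarse unit that maps any two signals to a signal, and maps signals carrying $b,b'$ to a signal carrying $g(b,b')$.
\item[(b)] There is a chain of $k$ fine units that maps signals to signals, and maps a signal carrying $b$ to a signal that carries $b$ and lies within $\delta$ of $b$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Take a coarse unit for a smooth function $\R^2\to[0,1]$ that equals $g(b,b')$ within distance $1/4$ of each $(b,b')\in\{0,1\}^2$.

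(b) Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Let $u$ be a fine unit for $\chi$, with $\zeta/8$ in place of $\zeta$, and put $R=(u-u(0))/(u(1)-u(0))$. Then $R$ fixes $0$ and $1$ and maps signals to signals. If $s$ carries $b$, then \eqref{incr} gives $|R(s)-b|\le\zeta(|s-b|+\delta)/4$. So $R(s)$ carries $b$, and after $k$ iterations the distance to $b$ is at most $4^{-k}\zeta+\delta/3\le\delta$.
\end{proof}

We say that the chain in (b) \emph{restores} a signal; it plays the role of von Neumann's restoring organ \cite{vN}.

\subsection{Reading the binary digits of the input}
Identify $\R^2$ with $\mathbb C$. Let $T$ be a pair of fine units for a smooth map equal to $p^2/|p|^2$ when $|p|\ge1/2$. For $y\in[-1/2,3/2]$, define
\[p_j(y)=T^{\circ j}(1+\mathrm iy/2),\qquad1\le j\le J:=2k+12.\]
The orbit $p_j(y)$ may soon be far from the orbit of the exact doubling map. The next lemma shows that it still determines the order of two points. Its proof is an invariant cone argument, as used for expanding dynamical systems.

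\begin{lem}\label{lem:compare}
For $y\in[-1/2,3/2]$ and $1\le j\le J$, we have $e^{-4\zeta}\le|p_j(y)|\le e^{4\zeta}$. Moreover, there is a coarse unit $M$ on $\R\times\mathbb C^2$ with the following property. Let $y,z\in[-1/2,3/2]$, let $P_j\in\mathbb C$ satisfy $|P_j-p_j(y)|\le0.016$, and set
\[s_0=0,\qquad s_j=M(s_{j-1},P_j,p_j(z)).\]
Then $(1+s_J)/2$ is a signal. It carries $1$ if $y-z\ge4\delta$, and it carries $0$ if $z-y\ge4\delta$.
\end{lem}

\begin{proof}
Let $\Sigma=\{w\in\mathbb C:|\re w|\le1/2\}$. For $w\in\Sigma$, write $T(e^w)=e^{2\mathrm i\im w}+E(e^w)$. By \eqref{incr}, $|E|\le2\zeta$ and $|E(p)-E(p')|\le2\zeta(|p-p'|+\delta)$. Hence $T(e^w)=e^{\Phi(w)}$, where
\[\Phi(w)=2\mathrm i\im w+\phi(w),\qquad\phi(w)=\Log\big(1+E(e^w)e^{-2\mathrm i\im w}\big).\]
The maps $w\mapsto e^w$ and $w\mapsto e^{-2\mathrm i\im w}$ are $2$-Lipschitz on $\Sigma$, and $\Log(1+\cdot)$ is $2$-Lipschitz on the disc of radius $1/2$. It follows that
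\begin{equation}\label{phi}
|\phi(w)|\le4\zeta,\qquad|\phi(w)-\phi(w')|\le16\zeta(|w-w'|+\delta).
\end{equation}
In particular, $\Phi$ maps $\Sigma$ into $\{|\re w|\le4\zeta\}\subset\Sigma$. Put $w_0(y)=\Log(1+\mathrm iy/2)\in\Sigma$ and $w_j=\Phi\circ w_{j-1}$. Then $p_j=e^{w_j}$, which proves the first claim.

Suppose that $y-z\ge4\delta$, and write $w_j(y)-w_j(z)=a_j+\mathrm i\Delta_j$. Since $w_0'(y)=(y+2\mathrm i)/(4+y^2)$, we have $|a_0|\le\Delta_0$ and $\delta\le\Delta_0\le1$. If $|a_j|\vee\delta\le\Delta_j$, then \eqref{phi} bounds the difference of the two values of $\phi$ by $48\zeta\Delta_j\le\Delta_j/10$. Thus
\[1.9\,\Delta_j\le\Delta_{j+1}\le2.1\,\Delta_j,\qquad|a_{j+1}|\vee\delta\le\Delta_{j+1}.\]
By induction these relations hold for all $j$. Let $j^*$ be the first $j\ge1$ with $\Delta_j\ge1$. Then $j^*\le J$, because $1.9^J\delta\ge1$, and $\Delta_{j^*}\le2.1$. So $\sin\Delta_j>0$ for $1\le j<j^*$, and $\sin\Delta_{j^*}\ge0.8$.
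The number $y_j=\im(P_j\overline{p_j(z)})$ is within $0.03$ of $\sin\Delta_j$. Therefore
\[y_j\ge-0.03\quad(j<j^*),\qquad y_{j^*}\ge0.77,\qquad|y_j|\le1.03\quad(j\le J).\]

Let $\Theta$ be smooth, odd and nondecreasing, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Let $M$ be a coarse unit for $(s,P,p)\mapsto\Theta(2s+\im(P\bar p))$. For all $y,z$ we get $|s_j|\le1+\zeta$, so $(1+s_J)/2$ is a signal. In the present case, induction gives $s_j\ge-\zeta$ for $j<j^*$, and then $s_{j^*}\ge1-\zeta$. The last bound persists for $j>j^*$, since $2(1-\zeta)-1.03\ge1/2$. So $(1+s_J)/2$ carries $1$. If $z-y\ge4\delta$, the same argument applies with all signs reversed.
\end{proof}

We now run a successive-approximation search, as in an analog-to-digital converter. The parameter $r$ trades depth against size.

\begin{lem}\label{lem:digits}
For integers $1\le r\le k$, there is an assembly with input $y\in[0,1]$, with $O(rk)$ layers and with $O(k^32^{k/r})$ units and links, that has the following properties. Its $k$ outputs come from coarse units and are always signals. If $\mathrm{dist}(2^ky,\Z)\ge1/8$, they carry the binary digits of $\lfloor2^ky\rfloor$.
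\end{lem}

\begin{proof}
\emph{Storing the orbit.} The first $J$ layers compute $p_1(y),\dots,p_J(y)$. Take a coarse unit for a smooth nondecreasing function equal to $g$ on $[g-10^{-3},g+10^{-3}]$ for every $g\in\Z/100$. For consecutive points $g<g'$ of this grid in $[-2,2]$, the unit maps $[g-10^{-3},g'+10^{-3}]$ into itself. So any number of iterations moves a point of $[-2,2]$ by at most $0.011$.
Apply this unit, in every subsequent layer, to both coordinates of each $p_j(y)$. With $O(k)$ units per layer, this keeps available numbers $P_j$ such that $|P_j-p_j(y)|\le0.016$.

\emph{The search.} Split the $k$ digits $b_1,\dots,b_k$ into $r$ consecutive groups of at most $\lceil k/r\rceil$ digits, and find one group per round. Suppose that signals for the first $l$ digits are available, and let $l'$ be the size of the next group. Restore these signals, obtaining $\tilde b_1,\dots,\tilde b_l$, and form
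\[z_i=\sum_{j\le l}2^{-j}\tilde b_j+i2^{-l-l'},\qquad1\le i<2^{l'}.\]
These numbers always lie in $[-\zeta,1+\zeta]$. For all $i$ in parallel, compute the orbit $p_j(z_i)$ with copies of the same $T$, and run the recursion of Lemma \ref{lem:compare}. This takes $J+1$ layers.

Assume that $\mathrm{dist}(2^ky,\Z)\ge1/8$ and that the first $l$ signals carry the correct digits. Then $z_i$ is within $\delta$ of $z_i^0=\sum_{j\le l}2^{-j}b_j+i2^{-l-l'}$, and $|y-z_i^0|\ge2^{-k-3}=8\delta$. So the $i$th comparison carries $1$ if $y>z_i^0$, and $0$ otherwise.
The answers form a block of ones followed by a block of zeros. The number of ones has binary digits $b_{l+1},\dots,b_{l+l'}$. To obtain them, mark the last one by comparing neighbors, and compute each digit as an OR of marks along a binary tree. This is a circuit of depth $O(l')$ and size $O(l'2^{l'})$, which we implement by Lemma \ref{lem:bits}(a). Earlier digits are passed on by copy gates. Without the assumption on $y$, all outputs are still signals.

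A round has $O(k)$ layers and $O(k^2+k2^{k/r})$ units and links. Summing over the $r\le k$ rounds ends the proof.
\end{proof}

\subsection{From circuits to networks}\label{ss:circ}
For $x\in\cX$, let $\mathcal V_k(x)=\{a\in\{0,\dots,2^k\}^d:|a-2^kx|_\infty\le1\}$.

\begin{prop}\label{prop:circ}
Let $1\le r\le k$. Suppose that a circuit of depth $D$ and size $S$ maps the binary digits of each $a\in\{0,\dots,2^k\}^d$ to the digits of a number $g(a)=\sum_{j=1}^k2^{-j}g_j(a)$. Then there is a DNN $h$ such that
\begin{equation}\label{approx}
|h(x)-t|\le2\max_{a\in\mathcal V_k(x)}|g(a)-t|+C2^{-k}\qquad(x\in\cX,\ t\in\R).
\end{equation}
It has depth at most $D+Crk$, parameters bounded by $C$, at most $C(S+k^42^{k/r+\mu k})$ neurons, and at most $C(S+k^52^{k/r+2\mu k})$ nonzero parameters. Its first and last hidden layers have $O(k^22^{\mu k})$ neurons.
\end{prop}

\begin{proof}
A continuous network cannot read the digits correctly at every point, so we use shifted grids, as in \cite{LSYZ}. In that paper the shifted approximations are combined by exact ReLU operations. These are not available here, and Step 2 replaces them.

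\emph{Step 1: two grids and a selector.} For $i\le d$ and $v\in\{0,1\}$, let $a_i^v=\lfloor2^kx_i+v/2\rfloor$. Call $v$ \emph{safe for $i$} if $\mathrm{dist}(2^kx_i+v/2,\Z)\ge1/8$. Apply Lemma \ref{lem:digits} with $k+1$ digits to $x_i/2+v2^{-k-2}$. The outputs carry the digits of $a_i^v$ when $v$ is safe for $i$.

Apply the lemma also with $k+2$ digits to $x_i/2+2^{-k-3}$, and pass the last output through a NOT gate. Call the result $\lambda_i$. If $v$ is not safe for $i$, then $2^{k+1}x_i+1/2$ is at distance at least $1/4$ from $\Z$, and its integer part has the parity of $v$. Hence
\begin{equation}\label{selector}
v\text{ is not safe for }i\quad\Longrightarrow\quad\lambda_i\text{ carries }1-v.
\end{equation}
For each $\mathbf v\in\{0,1\}^d$, run a copy of the circuit on the signals for $a^{\mathbf v}=(a_i^{v_i})_{i\le d}\in\mathcal V_k(x)$, using Lemma \ref{lem:bits}(a). Call its outputs $s_{\mathbf v,j}$. Align the layers with copy gates, and restore all the $s_{\mathbf v,j}$ and $\lambda_i$, keeping their names.

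\emph{Step 2: the last layer.} Let $G$ be a fine unit for $(\lambda,s)\mapsto s\lambda_1\cdots\lambda_d$ on $\R^{d+1}$. Define the operators
\[D_i^1G=G-G|_{\lambda_i=0},\qquad D_i^0G=G|_{\lambda_i=1}-G,\qquad D_*G=G-G|_{s=0}.\]
Operators acting on different variables commute. The function $\Gamma_{\mathbf v}=D_1^{v_1}\cdots D_d^{v_d}D_*G$ is a signed sum of $2^{d+1}$ copies of $G$ with some arguments frozen, so one layer computes it. Whatever $G$ is, the following identities are exact:
\begin{equation}\label{exact}
\Gamma_{\mathbf v}(\lambda,0)=0,\qquad\Gamma_{\mathbf v}(\lambda,s)=0\ \text{ if some }\lambda_i=1-v_i,\qquad\sum_{\mathbf v}\Gamma_{\mathbf v}(\lambda,1)=c.
\end{equation}
Here $c$ does not depend on $\lambda$, because $(D_i^0+D_i^1)G=G|_{\lambda_i=1}-G|_{\lambda_i=0}$.

By \eqref{incr}, $\Gamma_{\mathbf v}(\lambda,1)$ is within $2^{d+1}\zeta$ of $\prod_{v_i=1}\lambda_i\prod_{v_i=0}(1-\lambda_i)$. The $\lambda_i$ are signals, so $|c-1|\le0.002$ and $\sum_{\mathbf v}|\Gamma_{\mathbf v}(\lambda,1)|\le(1+2\zeta)^d+0.002$. The weights $\pi_{\mathbf v}=\Gamma_{\mathbf v}(\lambda,1)/c$ thus satisfy $\sum\pi_{\mathbf v}=1$ and $\sum|\pi_{\mathbf v}|\le2$. Also by \eqref{incr}, moving one argument by at most $\delta$ changes $\Gamma_{\mathbf v}$ by $O(\delta)$. Define
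\[h(x)=\frac1c\sum_{\mathbf v}\sum_{j=1}^k2^{-j}\,\Gamma_{\mathbf v}(\lambda,s_{\mathbf v,j}).\]
We claim that, for all $\mathbf v$ and $j$,
\[\Gamma_{\mathbf v}(\lambda,s_{\mathbf v,j})=g_j(a^{\mathbf v})\,\Gamma_{\mathbf v}(\lambda,1)+O(\delta).\]
If each $v_i$ is safe for $i$, then $s_{\mathbf v,j}$ is within $\delta$ of the bit $g_j(a^{\mathbf v})$, and the first identity in \eqref{exact} gives the claim. Otherwise, by \eqref{selector}, some $\lambda_i$ is within $\delta$ of $1-v_i$. The second identity then shows that both sides are $O(\delta)$.
Hence $h(x)=\sum_{\mathbf v}\pi_{\mathbf v}g(a^{\mathbf v})+O(\delta)$, which implies \eqref{approx}.

\emph{Step 3: size.} The copies of the circuit, and the gates that carry the $\lambda_i$ alongside them, use $O(S)$ coarse units and links between coarse units. Everything else uses $O(rk)$ layers and $O(k^32^{k/r})$ units and links. The first layer has $O(1)$ units and the last has $O(k)$. The bounds follow from the costs given after Lemma \ref{lem:unit}.
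\end{proof}

\begin{rmrk}\label{rem:use}
We mostly use the proposition in the following form. Let $\|f\|_\infty\le F$. Suppose that a circuit returns a binary number with $O(k)$ digits that is within $e$ of $f(x)$ whenever its input lies in $\mathcal V_k(x)$. Then there is a DNN $h$ with $\|h\|_\infty\le F$ and $\|h-f\|_\infty\le C(e+2^{-k})$, obeying the same bounds with $C$ depending also on $F$.

Indeed, let $F'$ be the least power of $2$ with $F'\ge F$. With $O(k^2)$ more gates in $O(k)$ layers, clip the output to $[-F',F']$, apply $y\mapsto1/2+y/(4F')$, and keep $k$ digits. Use \eqref{approx} with $t=1/2+f(x)/(4F')$ and undo the affine map. If $e'$ is the resulting uniform error, multiply the network by $F/(F+e')$.
\end{rmrk}

We also use standard facts on fixed-point arithmetic \cite[Chapter 3]{Weg}. Two numbers with $O(k)$ digits can be added, compared or multiplied in $O(k)$ layers of $O(k)$ gates. With carry-save adders, $p$ such numbers can be summed in $O(k)$ layers of $O(pk)$ gates, provided that $\log p=O(k)$.

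\subsection{Proof of Theorem \ref{thm:relu}}
Let $Q=2(N+d)B$, and let $k'$ be an integer chosen below. The outputs of layer $l$ of $f$ are bounded by $Q^l$ on $\cX$. For $a\in\mathcal V_{k'}(x)$, evaluate $f$ at $2^{-k'}a$, rounding every parameter and every product towards zero to a multiple of $2^{-k'}$. The largest error $e_l$ in layer $l$, relative to the exact evaluation at $x$, satisfies
\[e_0\le2^{-k'},\qquad e_l\le Qe_{l-1}+2\cdot2^{-k'}Q^l.\]
The final error is thus at most $(2L+3)Q^{L+1}2^{-k'}$. For any given constant $C'$, it is below $\eps/C'$ for some $k'$ with $k\le k'=O(k)$.

All numbers in this computation have $O(k)$ digits. A neuron with no nonzero incoming parameter outputs $0$ and can be ignored. A layer with $S_l$ nonzero parameters needs at most $S_l$ products, their sums and sign tests. This takes $O(k)$ layers of $O(k(S_l+1))$ gates. Since $L+1\le k$, the whole circuit has depth $O(k^2)$ and size $O(Sk^2+k^3)$. Apply Remark \ref{rem:use} with precision $k'$, $r=k'$ and $\mu=0$. \qed

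\subsection{Proof of Theorem \ref{thm:comp}}\label{ss:comp}
We first recall Shannon's construction \cite{Sha}, to check that it respects layers: every Boolean function of $p\ge4$ bits has a circuit of depth $O(p)$ and size $O(2^p/p)$.
A selector, which returns one of two bits according to a third, takes three gates in two layers. Let $p'=\lfloor\log_2(p/2)\rfloor$. Compute all $2^{2^{p'}}\le2^{p/2}$ functions of the first $p'$ bits, each by a binary tree of $O(p)$ selectors. Then pick the right one by a tree of fewer than $2^{p-p'}\le4\cdot2^p/p$ selectors, driven by the remaining bits. Copying the input through the layers adds $O(p^2)$ gates.

\medskip

Let $f=g_q\circ\dots\circ g_0\in\cG$. Set $l_i=\lceil\log_2(1/\eps)/\beta_i^*\rceil$ and $k=\lceil\log_2(1/\eps)/\underline\beta\rceil$, so that $l_i\le k$. Consider a component $g$ of $g_i$, as a function on $U_i^{t_i}$, and let $\Pi$ be the projection onto this cube. Given a fixed-point input $y$, a circuit performs three steps.
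\begin{enumerate}
\item It clips $y$ at dyadic endpoints, obtaining $y'$ with $|y'-\Pi y|_\infty\le2^{-k}$.
\item The leading digits of $y'$ identify the dyadic cube of side $2^{-l_i}$ that contains it. For each cube that can occur, fix a point of $U_i^{t_i}$ within distance $C2^{-l_i}$ and the Taylor polynomial of $g$ at that point. The circuit looks up the coefficients of this polynomial, rounded to multiples of $2^{-k}$.
\item It evaluates the polynomial at $y'$ and rounds to a multiple of $2^{-k}$.
\end{enumerate}
The coefficients are bounded, so the result is within $C(2^{-k}+2^{-l_i\beta_i})$ of $g(\Pi y)$. Step 2 computes $O(k)$ Boolean functions of $p=t_il_i+O(1)$ bits. Since $k=O(p)$, its size is $O(2^p)=O(\eps^{-\kappa})$. The other steps and the copying of $y'$ take $O(k^2)$ gates. The depth is $O(k)$.

Compose these circuits. For an input in $\mathcal V_k(x)$, let $e_i$ be the error on $g_{i-1}\circ\dots\circ g_0(x)$. The map $\Pi$ is $1$-Lipschitz and $g$ is $(\beta_i\wedge1)$-H\"older, so
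\[e_0\le2^{-k},\qquad e_{i+1}\le C\big(2^{-k}+2^{-l_i\beta_i}+e_i^{\beta_i\wedge1}\big).\]
Consequently $e_{q+1}\le C(2^{-k\underline\beta}+\sum_i2^{-l_i\beta_i^*})\le C\eps$.

Choose an integer $r_0$ with $1/r_0+2\mu<\kappa\underline\beta$, and let $r=r_0\wedge k$. Then $k^52^{k/r+2\mu k}=O(\eps^{-\kappa})$ and $rk=O(\log(1/\eps))$. Remark \ref{rem:use} gives the required network with error $C\eps$. It remains to replace $\eps$ by $\eps/C$. \qed

\subsection{Proof of Theorem \ref{thm:holder}}
For (a), apply Remark \ref{rem:use} to the circuit that returns $2^{-k}a_1$, with $2^{-k}\asymp\eps$, $r=k$ and $\mu=1-\alpha$.

\medskip

For (b), let $\vartheta=2^{-1/\alpha}<1/2$, and let $\mathcal K\subset[0,1]$ be the Cantor set satisfying $\mathcal K=\vartheta\mathcal K\cup(1-\vartheta+\vartheta\mathcal K)$. Let $\sigma_\alpha$ be the distribution function of its natural measure. This function is bounded, nondecreasing, nonconstant and $\alpha$-H\"older, and it is constant on each interval disjoint from $\mathcal K$.

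Cut $[0,1]$ into $M$ closed cells of length $1/M$. We claim that any affine image of $\mathcal K$ meets at most $C_\alpha M^\alpha$ cells. Let $s$ be its diameter.
If $s\le1$, take the least $j$ with $\vartheta^j\le1/M$. The image is covered by $2^j\le2M^\alpha$ intervals of length at most $1/M$, and each meets at most three cells.
If $s>1$, the image is a union of copies of $\mathcal K$ with a common diameter in $(\vartheta,1]$ and disjoint convex hulls. At most $2+1/\vartheta$ of them meet $[0,1]$, and the first case applies to each. This proves the claim.

Fix $x_2,\dots,x_d$. As a function of $x_1$, each of the $m$ neurons is nonconstant on at most $C_\alpha M^\alpha$ cells. Take $M=\lceil(2C_\alpha m)^{1/(1-\alpha)}\rceil$. Then the whole first layer, and hence $h$, is constant on each of at least $M/2$ cells. Each such cell contributes at least $1/(12M^3)$ to $\int(h-x_1)^2dx_1$. Integrating over the other variables gives $\int_\cX(h-f)^2dx\ge1/(24M^2)$. \qed

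\subsection{A general oracle inequality}
The next lemma replaces well separated observations by independent ones. Its use below relies on the networks having Lipschitz constant at most $e^{\Lambda_n}$, so that a gap of order $\Lambda_n^{1/\gamma}$ is enough. See \cite{HLMH} for related bounds on ReLU networks under exponential $\tau$-mixing.

\begin{lem}\label{lem:dec}
Assume (A2). Let $\bar Z_t$ be $Z_t$ with $Y_t$ clipped to $[-n,n]$, and let $\bar Z'_1,\bar Z'_2,\dots$ be independent copies of $\bar Z_0$. Let $m\le n$ and $1/\omega\in\N$. Suppose that a measurable function $\Psi$ on $(\cX\times[-n,n])^m$ is bounded by $M$, and changes by at most $e$ when every coordinate moves by at most $\omega$. If $t_{i+1}-t_i\ge r$ for all $i$, then
\[|\E\Psi(\bar Z_{t_1},\dots,\bar Z_{t_m})-\E\Psi(\bar Z'_1,\dots,\bar Z'_m)|\le2e+C_dMn^3\omega^{-(d+3)}\epsilon(r).\]
\end{lem}

\begin{proof}
Let $(\varphi_a)$ be the products of tent functions on the grid of mesh $\omega$ in $\cX\times[-n,n]$. There are at most $C_dn\omega^{-(d+1)}$ of them. The multilinear interpolant $\widetilde\Psi(z)=\sum_{a_1,\dots,a_m}\Psi(a_1,\dots,a_m)\prod_i\varphi_{a_i}(z_i)$ is within $e$ of $\Psi$. It is bounded by $M$ and is $(2M/\omega)$-Lipschitz for the $\ell_1$ norm.

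Take the copies independent of the process, and substitute them in $\widetilde\Psi$ one at a time, from last to first. The substitution at position $i\ge2$ changes the expectation, up to sign, by
\[\sum_a\cov\big(G_a(\bar Z_{t_1},\dots,\bar Z_{t_{i-1}}),\varphi_a(\bar Z_{t_i})\big),\qquad G_a(\cdot)=\E\widetilde\Psi(\cdot,a,\bar Z'_{i+1},\dots,\bar Z'_m).\]
The functions $\omega G_a/(2M)$ and $\omega\varphi_a$ are $1$-Lipschitz and bounded by $1$, and clipping is $1$-Lipschitz. By (A2), each covariance is at most $6mM\omega^{-2}\epsilon(r)$ in absolute value. Sum over $a$ and $i$.
\end{proof}

In either model, put $g_h(x,y)=\ell(h(x),y)-\ell(h^*(x),y)$ and $\cE(h)=\E g_h(Z_0)$. Condition \eqref{central} below is a version of the central condition of \cite{vE}.

\begin{prop}\label{prop:oracle}
Assume (A1) and (A2), in the setting of Section \ref{sec:reg} or \ref{sec:class}. Suppose that, for some $t\in(0,1]$ and $\varrho\ge0$,
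\begin{equation}\label{central}
\log\E e^{-tg_h(Z_0)}\le-t\,\cE(h)/2+t\varrho\qquad\text{whenever }\|h\|_\infty\le F+1.
\end{equation}
There are constants $C_*\ge1$ and $C$, independent of $t$ and $\varrho$, such that for $\lambda_n\ge C_*v_n/t$,
\[\E\,\cE(\widehat h_n)\le2\inf_{h\in\cH_n}\{\cE(h)+J_n(h)\}+2\varrho+C\lambda_n.\]
\end{prop}

\begin{proof}
\emph{Step 1: stability.} In a network of $\cH_n$, the outputs of layer $l$ are bounded by $Q_n^l$. Move each parameter within $[-B_n,B_n]$, and each input coordinate within $[0,1]$, by at most $\omega_n$. The largest change $e_l$ in layer $l$ satisfies $e_0\le\omega_n$ and $e_l\le Q_ne_{l-1}+\omega_nQ_n^l$. So the output changes by at most $(L_n+2)Q_n^{L_n+1}\omega_n\le n^{-2}$.

\emph{Step 2: reduction to independent data.} Let $r=\lceil((d+6)\Lambda_n/c_2)^{1/\gamma}\rceil$, or $r=1$ for independent data. Then $\epsilon(r)\le c_1\omega_n^{d+6}$. If $r>n$, then $\lambda_n\gtrsim1$ and the claim is trivial, since $\cE$ is bounded on $\cH_n$. So assume $r\le n$.

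Write $P_I$ for the empirical mean over a set $I$ of indices, and let
\[W_I=\sup_{f\in\cH_n}\{\cE(f)-2P_Ig_f-2J_n(f)\}.\]
By the definition of $\widehat h_n$, every $h\in\cH_n$ satisfies $\E\,\cE(\widehat h_n)\le\E W_{\{1,\dots,n\}}+2\cE(h)+2J_n(h)$. Moreover, $W_{\{1,\dots,n\}}$ is at most a convex combination of the $W_I$ over the residue classes $I$ modulo $r$. Fix such a class; its size is $m\ge n/(2r)$.

Let $\bar\ell(a,y)=a^2-2ay$ for the square loss, and $\bar\ell=\ell$ for the hinge loss. Then $W_I=\Psi+2P_I\bar\ell(h^*(X),Y)$, where
\[\Psi=\sup_{f\in\cH_n}\{\cE(f)-2P_I\bar\ell(f(X),Y)-2J_n(f)\}.\]
The term involving $h^*$ has the same mean for dependent and independent data. In both cases, clipping the $Y_i$ at $\pm n$ changes $\E\Psi$ by at most $4F\,\E Y_0^2/n$.
On clipped data, $|\Psi|\le Cn$; the lower bound comes from the network with $\theta(f)=0$. By Step 1, moving all coordinates by at most $\omega_n$ changes $\Psi$ by at most $C/n$. Since $n^2\le1/\omega_n$, Lemma \ref{lem:dec} shows that passing to independent data changes $\E W_I$ by at most
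\[C/n+C\omega_n^{-(d+5)}\epsilon(r)\le C/n.\]

\emph{Step 3: independent data.} For $f\in\cH_n$, obtain $f'$ by rounding each parameter towards zero to a multiple of $\omega_n$. Then $\|f-f'\|_\infty\le n^{-2}$. Since $\tau_n\le\omega_n$, we also have $\lambda_n\|\theta(f')\|_0\le J_n(f)$. Hence $\E W_I\le\E W'+C/n$, where
\[W'=\max_{f'}\{\cE(f')-2P_Ig_{f'}-2\lambda_n\|\theta(f')\|_0\}.\]
There are at most $1/\omega_n$ architectures. Each has at most $1/\omega_n$ parameters, and each parameter takes at most $\omega_n^{-2}$ nonzero values. So at most $e^{(3S+1)\Lambda_n}$ networks $f'$ have exactly $S$ nonzero parameters. For $C_*$ large enough, $tm\lambda_n\ge4\Lambda_n$. Independence and \eqref{central} then give
\[\E e^{tmW'/2}\le\sum_{S\ge0}e^{(3S+1)\Lambda_n}\,e^{tm\varrho-tm\lambda_nS}\le2e^{tm\varrho+\Lambda_n}.\]
By Jensen's inequality, $\E W'\le2\varrho+2(\Lambda_n+\log2)/(tm)\le2\varrho+\lambda_n$. As $1/n\le\lambda_n$, the proof is complete.
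\end{proof}

\subsection{Proofs of Theorems \ref{thm:oracle}, \ref{thm:rate} and \ref{thm:transfer}}
\emph{Theorem \ref{thm:oracle}.} Let $\|h\|_\infty\le F+1$ and $\Delta=h(X_0)-h^*(X_0)$. Then $g_h(Z_0)=\Delta^2-2\xi_0\Delta$ and $\cE(h)=\E\Delta^2$. Let $t$ be the smaller of $1/(8\rho^2)$ and $1/(2(F+1+H^*)^2)$. Since $e^{-y}\le1-2y/3$ on $[0,2/3]$,
\[\E[e^{-tg_h(Z_0)}\mid X_0]\le e^{-t\Delta^2+2t^2\rho^2\Delta^2}\le e^{-3t\Delta^2/4}\le1-t\Delta^2/2.\]
So \eqref{central} holds with $\varrho=0$, and Proposition \ref{prop:oracle} applies. \qed

\medskip

\noindent\emph{Theorem \ref{thm:rate}.} In (a), we have $v_n\asymp(\log n)^{2+2/\gamma}/n$. Apply Theorem \ref{thm:comp} with $\eps=v_n^{1/(2+\kappa)}$. For $C_1$ and $n$ large enough, the resulting network $h$ belongs to $\cH_n$, because $C\eps^{-\kappa}=o(n)$. Since $J_n(h)\le\lambda_n\|\theta(h)\|_0$, Theorem \ref{thm:oracle} bounds the risk by a multiple of $\eps^2+v_n\eps^{-\kappa}=2v_n^{2/(2+\kappa)}$.
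In (b), every network is affine, and $h^*$ is at a positive $L_2(P_{X_0})$ distance from the finite-dimensional space of affine functions. \qed

\medskip

\noindent\emph{Theorem \ref{thm:transfer}.} Here $v_n\asymp(\log n)^{5+5/\gamma}/n$. Given $f\in\cH'_n$, apply Theorem \ref{thm:relu} with $\eps=1/n$, so that $k\lesssim\log^2n$. We obtain a network $h$ of depth $O(\log^4n)$, whose width and sparsity are at most $S'=C(\|\theta(f)\|_0+1)\log^{10}n$, and such that
\[\|h-h^*\|_{2,P_{X_0}}^2\le\|f-h^*\|_{2,P_{X_0}}^2+C/n.\]
If $S'\le n$, then $h\in\cH_n$, and Theorem \ref{thm:oracle} gives the bound. If $S'>n$, the bound holds because the risk is at most $(F+H^*)^2$. \qed

\subsection{Proof of Theorem \ref{thm:class}}
(a) We check \eqref{central} by the variance argument of \cite{StSc}. Let $\|h\|_\infty\le F+1$ and $F_1=F+2$, so that $|g_h|\le|h-h^*|\le F_1$. Let $m_1$ and $m_2$ be the first two moments of $g_h(Z_0)$ given $X_0=x$. By symmetry, suppose that $\eta(x)\ge1/2$.
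If $h(x)\le1$, then $m_1\ge(2\eta-1)(1-h)$ and $m_2\le(1-h)^2$. If $h(x)>1$, then $m_1=(1-\eta)(h-1)$ and $m_2=(1-\eta)(h-1)^2$. In both cases $|2\eta-1|\,m_2\le F_1m_1$. By \eqref{margin}, for every $w>0$,
\[\E g_h(Z_0)^2\le F_1\cE(h)/w+F_1^2c_3w^\nu.\]
Let $t\le1/F_1$ and $w=2F_1t$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get
\[\log\E e^{-tg_h(Z_0)}\le-t\,\cE(h)+t^2\E g_h(Z_0)^2\le-t\,\cE(h)/2+Ct^{\nu+2}.\]
Apply Proposition \ref{prop:oracle} with $t=C_*v_n/\lambda_n$ and $\varrho=Ct^{\nu+1}$. This choice is allowed if $C_0=C_*F_1$.

\medskip

(b) Let $\eps=v_n^{1/(\nu+2+\kappa)}$, with $n$ large. Use the circuit of Subsection \ref{ss:comp} for $\eta$, with $k$ increased by a constant factor so that also $2^{-k}\le\eps^{\nu+1}$. Its depth is still $O(\log(1/\eps))$ and its size $O(\eps^{-\kappa})$. On $\mathcal V_k(x)$, its output is within $C_2\eps$ of $\eta(x)$. Append a comparison that returns $1-2^{-k}$ if this output is at least $1/2$, and $0$ otherwise.

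Since $\mu=0$, we can choose a constant $r$ with $k^52^{k/r}=O(\eps^{-\kappa})$. Proposition \ref{prop:circ} gives a network $h_0$ such that $|h_0-1/2|\le2$ on $\cX$, and
\[|2h_0(x)-1-h^*(x)|\le C2^{-k}\qquad\text{whenever }|\eta(x)-1/2|>C_2\eps.\]
By Remark \ref{rem:use} in dimension one, there is also a network $h_1$ on $[0,1]$, bounded by $1$, that is within $C2^{-k}$ of $y\mapsto(-1)\vee(8y-4)\wedge1$. Set $h=h_1((h_0+3/2)/4)$. Joining the last layer of $h_0$ to the first layer of $h_1$ costs $O(k^4)$ bounded weights. So $h\in\cH_n$ and $\|\theta(h)\|_0\le C\eps^{-\kappa}$.

We have $|h|\le1$ everywhere, and $|h-h^*|\le C2^{-k}$ where $|\eta-1/2|>C_2\eps$. Hence, by \eqref{margin},
\[\cE(h)=\E\big[|h-h^*|\,|2\eta-1|\big](X_0)\le C2^{-k}+4C_2\eps\,P\big(|2\eta(X_0)-1|\le2C_2\eps\big)\le C\eps^{\nu+1}.\]
Finally, $\lambda_n\asymp v_n/\eps$. So $\lambda_n\ge C_0v_n$ for large $n$, and both $\lambda_n\eps^{-\kappa}$ and $(v_n/\lambda_n)^{\nu+1}$ are of order $\eps^{\nu+1}$. Part (a) gives the result. \qed

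\end{document}
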